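# The Iterates of Distributed Primal Decomposition for MILPs Lose the Value of the Shared Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the mixed-integer points returned by the distributed primal decomposition method of Camisa, Notarnicola and Notarstefano when it is stopped. The point recovered from the limit allocation is known to be nearly optimal. We show that the iterates need not inherit this property, however long the method runs. When resource usage is of on/off type, their time-averaged cost exceeds the optimal cost of the LP approximation by at least the value of all shared resources at their shadow prices. For knapsack problems equality holds, on every connected graph. On random knapsacks with $S$ scarce resources, the iterates therefore collect a fraction $1/(S+1)$ of the optimum. We also give instances, on every graph, in which no iterate is good. A tolerance of the order of the step-size in the local recovery is necessary and sufficient to remove the loss. Combined with a random cost perturbation, a tolerance gives feasibility and an a-priori suboptimality bound after an explicit polynomial number of rounds.

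## I. Introduction

In this paper $N\ge2$ agents share $S$ resources and face the Mixed-Integer Linear Program (MILP)

$$
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N c_i^\top x_i\quad\text{subj. to}\quad \sum_{i=1}^N A_ix_i\preceq b,\qquad x_i\in X_i . \tag{1}
$$

Each $X_i$ is a nonempty compact mixed-integer polyhedral set, $b\in\mathbb R^S$, and $\preceq$ is the componentwise order. The problem is assumed feasible, with optimal cost $J^{\rm MILP}$.

In the method of [1], [2], neighbors negotiate allocations $y_i^t$ of the resources. Each agent then picks its cheapest point $x_i^t\in X_i$ among those that violate $y_i^t$ least. The allocations converge, and the point recovered from their limit has a small optimality gap. In practice, however, the method is stopped at a finite time. We ask whether the cost of $x^t$ approaches that guarantee and, if not, how much is lost.

Two agents show what can happen. Each wants one unit of a resource, with values $3$ and $1$, and $3/2$ units are available. The limit allocation is $(1,1/2)$, and it yields the optimal value $3$. But $y_1^t$ oscillates around $1$. With step-size $\alpha^t$, it rises by $2\alpha^t$ when it is below $1$ and falls by $\alpha^t$ when it is above. The first agent is thus short of its unit one third of the time, and the average value is $2$. This is the LP value $7/2$ minus the worth of the whole resource at its shadow price $1$.

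Earlier work falls into two groups. The first concerns decomposition methods for (1). Dual decomposition with a tightened coupling constraint was introduced in [3]. The variant in [4] has an a-priori bound that holds after an unspecified finite time, if the primal and dual optima are unique. Explicit rates are known for centrally coordinated methods [5]. For primal decomposition, [1] and its journal version [2] prove a bound at the limit, finite-time feasibility, and a finite-time bound that contains the cost of the iterate itself. A slack in covering constraints is used in [6] to obtain feasibility in finite time.

The second group concerns subgradient dynamics. The allocation update comes from [7]. Averages of subgradients are a classical tool for primal recovery [8]. It is shown in [9] that the oscillations of the subgradient method compensate, which constrains the time spent in each piece of a polyhedral function. Sharp minima and their use in subgradient methods are treated in [10], [11]. Section III adapts these ideas. To our knowledge, their consequences for the mixed-integer iterates have not been studied.

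Our contributions are the following.

1. We bound the time-averaged loss from below for all problems with on/off usage, asymptotically and on finite horizons. We compute it exactly for knapsack problems, and for general MILPs with one resource.
2. We give instances in which every iterate fails, so that keeping the best iterate does not help.
3. We change one constraint in the local recovery and obtain an a-priori bound for all late iterates. We also give an explicit iteration count that needs no uniqueness assumption. No such count appears in [1], [2] or [4].

Section II fixes the setting, and Section III studies averages of the multipliers. Section IV quantifies the loss, Section V removes it, and Section VI treats random instances. Proofs are collected in the Appendix.

## II. Preliminaries and Distributed Set-Up

### A. The Restricted LP

Fix a restriction $\sigma\succeq0$ and let $\bar b=b-\sigma$. The agents negotiate on the problem

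$$
\min_{z_1,\dots,z_N}\ \sum_i c_i^\top z_i\quad\text{subj. to}\quad \sum_iA_iz_i\preceq\bar b,\qquad z_i\in\operatorname{conv}(X_i). \tag{2}
$$

Let $J(r)$ be its optimal cost when $\bar b$ is replaced by $r$, and put $J^{\rm LP}=J(\bar b)$. Define

$$
[L_i]_s=\min_{x\in X_i}[A_ix]_s,\qquad \ell=\max_i\min_{x\in X_i}\max_s[A_ix-L_i]_s,\qquad \kappa=\max_i\max_{x,x'\in X_i}c_i^\top(x-x').
$$

The restriction in [1] is $(S+1)\ell\mathbf 1$, and [2] lowers the factor to $S$. Both add $\delta\mathbf 1$, with $\delta>0$, for their finite-time results.

**Lemma II.1** ([2, Proposition II.1]). *At a vertex of the feasible set of (2), $z_i\in X_i$ for all but at most $S$ agents.*

If (2) has a unique solution, this gives the point $x^\infty$ recovered at the limit a cost of at most $J^{\rm LP}+S\kappa$. Suppose also that some point of $\prod_i\operatorname{conv}(X_i)$ satisfies every coupling constraint of (2) with slack at least $\zeta>0$. Then every optimal multiplier has $\|\mu^\star\|_1\le N\kappa/\zeta$, and so

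$$
J^{\rm LP}\le J^{\rm MILP}+N\kappa\|\sigma\|_\infty/\zeta. \tag{3}
$$

When $\zeta$ is proportional to $N$, the resulting gap does not grow with $N$.

### B. The Algorithm

Agents communicate on a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. They start in $\mathcal H=\{y:\sum_iy_i=\bar b\}$. At time $t$, agent $i$ computes a multiplier $\mu_i^t$ of the allocation constraint in

$$
p_i(y_i^t)=\min\{c_i^\top z+Mv:\ A_iz\preceq y_i^t+v\mathbf 1,\ z\in\operatorname{conv}(X_i),\ v\ge0\} \tag{4}
$$

and updates

$$
y_i^{t+1}=y_i^t+\alpha^t\sum_{j\in\mathcal N_i}(\mu_i^t-\mu_j^t). \tag{5}
$$

Let $\rho_i(y)$ be the least $\rho\ge0$ such that $A_ix\preceq y+\rho\mathbf 1$ for some $x\in X_i$. The lexicographic recovery of [1] is

$$
x_i^t\in\arg\min\{c_i^\top x:\ x\in X_i,\ A_ix\preceq y_i^t+\rho_i(y_i^t)\mathbf 1\}. \tag{6}
$$

We write $J^t=\sum_ic_i^\top x_i^t$.

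**Assumption II.2** (Penalty). Problem (2) is feasible and has an optimal multiplier $\mu^\star$ with $\|\mu^\star\|_1<M$.

**Assumption II.3** (Step-size). The step-sizes are positive, $\sum_t\alpha^t=\infty$, $\sum_t(\alpha^t)^2<\infty$, and $\alpha^{t+1}/\alpha^t\to1$.

The last condition is not in [1]. It holds for all the usual sequences $\alpha(t+1)^{-\gamma}$ with $1/2<\gamma\le1$. Both assumptions are in force unless we say otherwise.

### C. The Allocation Problem

Let $q_i(\mu)=\min_{x\in X_i}(c_i+A_i^\top\mu)^\top x$. By LP duality,

$$
p_i(y)=\max\{q_i(\mu)-\mu^\top y:\ \mu\succeq0,\ \|\mu\|_1\le M\}. \tag{7}
$$

The set of maximizers is $P_i(y)=-\partial p_i(y)$, which is also the set of multipliers of (4).

Put $f(y)=\sum_ip_i(y_i)$. If $y\in\mathcal H$ and $(z_i,v_i)$ solves (4) at $y_i$, then $\sum_ic_i^\top z_i\ge J^{\rm LP}-\|\mu^\star\|_1\sum_iv_i$. Hence

$$
f(y)-J^{\rm LP}\ge(M-\|\mu^\star\|_1)\sum_iv_i. \tag{8}
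$$

It follows that $\min_{\mathcal H}f=J^{\rm LP}$. The set $Y^\star$ of minimizers consists of those $y\in\mathcal H$ for which some optimal $z^\star$ of (2) has $A_iz_i^\star\preceq y_i$ for all $i$.

Let $\Lambda^\star$ be the set of optimal multipliers of (2) with $\|\mu\|_1\le M$. Summing (7) over the agents shows that $\bigcap_iP_i(y_i)=\Lambda^\star$ for every $y\in Y^\star$.

Let $\mathcal L$ be the graph Laplacian tensored with $I_S$, and let $\lambda_2$ be its least positive eigenvalue. For stacked vectors whose $N$ blocks sum to zero, put $\|e\|_\dagger^2=e^\top\mathcal L^\dagger e$. Then $\|e\|_2^2/N\le\|e\|_\dagger^2\le\|e\|_2^2/\lambda_2$.

With $G^2=2M^2|\mathcal E|$ we have $\|\mathcal L\mu^t\|_\dagger\le G$, and $f$ is $G$-Lipschitz on $\mathcal H$ in this norm. Since (5) reads $y^{t+1}=y^t+\alpha^t\mathcal L\mu^t$, every $w\in\mathcal H$ satisfies

$$
\|y^{t+1}-w\|_\dagger^2\le\|y^t-w\|_\dagger^2+2\alpha^t(\mu^t)^\top(y^t-w)+G^2(\alpha^t)^2. \tag{9}
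$$

Moreover, for every $w$, in $\mathcal H$ or not,

$$
(\mu^t)^\top(y^t-w)\le f(w)-f(y^t). \tag{10}
$$

Finally, let $R>0$ be any number with

$$
R\sqrt{\lambda_2}\ \ge\ \Big(\sum_i\|y_i^0-\bar b/N\|_2^2\Big)^{1/2}+\Big(\sum_i\max_{x\in X_i}\|A_ix\|_2^2\Big)^{1/2}.
$$

## III. Time Averages of the Local Multipliers

In this section problem (1) is arbitrary. Let $d_t$ be the distance from $y^t$ to $Y^\star$ in the norm $\|\cdot\|_\dagger$. Since $f$ is polyhedral, there is $\eta>0$ such that $f(y^t)-J^{\rm LP}\ge\eta d_t$ [10].

**Lemma III.1** (Size of the oscillations). *The sequence $y^t$ converges to some $y^\infty\in Y^\star$. For all large $t$, $d_t\le C\alpha^t$, where $C=2(G+G^2/\eta)$.*

For a bounded sequence $\phi^t$, write $\langle\phi\rangle_{t,W}=\frac1W\sum_{k=t}^{t+W-1}\phi^k$. We say that $\operatorname{mean}\phi=m$ if

$$
\lim_{W\to\infty}\limsup_{t\to\infty}|\langle\phi\rangle_{t,W}-m|=0.
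$$

The running averages of $\phi$ then also converge to $m$. The lower mean is $\underline{\operatorname{mean}}\,\phi=\liminf_W\liminf_t\langle\phi\rangle_{t,W}$.

**Proposition III.2** (Average prices). *For all large $t$, $\mu_i^t\in P_i(y_i^\infty)$ for every $i$. Moreover,*

$$
\lim_{W\to\infty}\limsup_{t\to\infty}\ \min_{\nu\in\Lambda^\star}\ \max_i\|\langle\mu_i\rangle_{t,W}-\nu\|=0.
$$

We need to exclude exact ties. If the agents start in $Y^\star$ and all choose the same multiplier, nothing ever moves.

**Lemma III.3** (No ties). *Fix any step-size sequence and a Lebesgue-null set $Z\subset\mathbb R^S$. For almost every $y^0\in\mathcal H$, and for all $i$ and $t$, $p_i$ is differentiable at $y_i^t$ and $y_i^t\notin Z$.*

## IV. Suboptimality of the Iterates

### A. On/Off Resource Usage

**Assumption IV.1** (On/off usage). For each $i$ there is $a_i\succeq0$ such that $[A_ix]_s\in\{0,[a_i]_s\}$ for all $x\in X_i$ and all $s$. In addition, $A_ix=0$ for some $x\in X_i$.

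Costs and local constraints are otherwise arbitrary. The class contains multidimensional knapsack, set packing, and generalized assignment with optional jobs. It has $\ell=0$, which is the most favorable case in [1].

We call (1) a *knapsack problem* if, for all $i$, $X_i=\{0,1\}$, $A_i=a_i\succeq0$ with $a_i\ne0$, and $c_i=-u_i<0$.

**Theorem IV.2** (Loss of the resource value). *Let Assumption IV.1 hold. For almost every $y^0\in\mathcal H$ the following statements are true.*

*(i) The cost of the iterates satisfies*

$$
\underline{\operatorname{mean}}\,J^t\ \ge\ J^{\rm LP}+\min_{\nu\in\Lambda^\star}\nu^\top\bar b.
$$

*(ii) Suppose that (1) is a knapsack problem, that $\Lambda^\star=\{\mu^\star\}$, and that $M>u_i/[a_i]_s$ whenever $[a_i]_s>0$. Then*

$$
\operatorname{mean}J^t=J^{\rm LP}+(\mu^\star)^\top\bar b,\qquad \operatorname{mean}x_i^t=\Big(1-\frac{(\mu^\star)^\top a_i}{u_i}\Big)_+ .
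$$

In (ii), each agent obtains on average the surplus it would keep if it had to buy its bundle at the prices $\mu^\star$. The loss does not depend on the graph, the step-size or $M$.

Under Assumption IV.1, Lemma II.1 gives $J^{\rm MILP}\le J^{\rm LP}+S\kappa$. The mean suboptimality is therefore at least the resource value minus $S\kappa$. It is linear in $N$ when the resources grow in proportion to $N$ and their prices stay bounded away from zero.

Part (i) also applies to every other recovery rule that uses the least possible violation, since (6) is the cheapest such rule.

The loss is also present on finite horizons and with constant step-sizes.

**Theorem IV.3** (Finite horizon). *Let Assumptions II.2 and IV.1 hold, and let the step-sizes be arbitrary positive numbers. For almost every $y^0\in\mathcal H$, all $T\ge1$ and all $\theta>0$,*

$$
\frac{\sum_{t<T}\alpha^tJ^t}{\sum_{t<T}\alpha^t}\ \ge\ J^{\rm LP}+\frac{J(\bar b)-J((1+\theta)\bar b)}{\theta}-\frac{1+\theta}{\theta}\cdot\frac{R^2+G^2\sum_{t<T}(\alpha^t)^2}{2\sum_{t<T}\alpha^t}.
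$$

The last fraction is the usual error bound of the subgradient method. The loss thus appears as soon as that bound certifies that the LP is nearly solved.

### B. A Single Resource

For $S=1$ the loss can be computed without Assumption IV.1. Let $r_i(y)$ be the optimal cost of (6) at allocation $y$. Write

$$
\Delta_i=\lim_{y\uparrow y_i^\infty}r_i(y)-r_i(y_i^\infty)\ge0,\qquad P_i(y_i^\infty)=[\mu_i^-,\mu_i^+].
$$

**Theorem IV.4** (One coupling constraint). *Let $S=1$, let (2) have a unique solution, and let $\Lambda^\star=\{\mu^\star\}$ with $\mu^\star>0$. Then $\mu_i^-<\mu_i^+$ for all agents but at most one. For each such agent and almost every $y^0$,*

$$
\operatorname{mean}c_i^\top x_i^t=c_i^\top x_i^\infty+\frac{\mu^\star-\mu_i^-}{\mu_i^+-\mu_i^-}\,\Delta_i .
$$

### C. Instances Without a Good Iterate

Time averages leave open the possibility of an occasional good iterate. With two resources even this can fail.

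Take any connected graph and a nonempty independent set $I$ of nodes. Let $S=2$, $M>7$, $\sigma=\delta\mathbf 1$ with $\delta\ge0$, and $\bar b=3|I|\mathbf 1$. The agents are of two kinds.

- An agent in $I$ selects at most one of the bundles $(4,0)$, $(0,4)$, $(3,3)$. Their costs are $-12$, $-12$, $-21$.
- Every other agent has $X_i=[0,K]^2$, $A_i=I_2$ and $c_i=-\frac{10}3\mathbf 1$.

Here $\ell=0$. We assume $\alpha^tM|\mathcal N_i|\le1$ for all $i$ and $t$.

**Theorem IV.5** (Failure at every iteration). *Let $K$ be large enough. Then (2) has a unique solution, which lies in $\prod_iX_i$, equals $x^\infty$ and has cost $-21|I|$. However, for almost every $y^0\in\mathcal H$ with $\max_i\|y_i^0-\bar b/N\|_\infty<3/N$:*

*(i) $\min_s[y_i^{t+1}]_s\le3-\alpha^t/12$ for all $i\in I$ and $t\ge0$, and no agent ever selects $(3,3)$;*

*(ii) every feasible iterate has $J^t\ge J^{\rm MILP}+|I|$;*

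*(iii) $J^t\to0$.*

The iterates therefore end up losing the entire value. On graphs of bounded degree, $|I|$ can be taken proportional to $N$.

## V. Feasibility and Suboptimality Guarantees with a Tolerance

The loss arises because an agent gives up its bundle to avoid a vanishing violation. We therefore replace the constraint $\rho_i\ge0$ in the lexicographic problem of [1] by $\rho_i\ge\varepsilon^t$. The messages are unchanged.

> **Distributed Algorithm (recovery with tolerance), node $i$**
>
> **Initialization:** $y^0\in\mathcal H$, with $\sigma=(S\ell+\delta)\mathbf 1$ and $\delta>0$.
>
> **Evolution:** compute $\mu_i^t$ from (4), update $y_i^t$ by (5), and set
> $$x_i^t\in\arg\min\{c_i^\top x:\ x\in X_i,\ A_ix\preceq y_i^t+\max\{\rho_i(y_i^t),\varepsilon^t\}\mathbf 1\}. \tag{11}$$

### A. Guarantees for Late Iterates

**Theorem V.1** (A-priori bound). *Let (2) have a unique solution. Suppose that $C\sqrt N\,\alpha^t\le\varepsilon^t\le\delta/N$ for all large $t$. Then, for every $y^0\in\mathcal H$ and all large $t$, the point $x^t$ given by (11) is feasible for (1), and $J^t\le J^{\rm LP}+S\kappa$.*

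The choice $\varepsilon^t=\delta/N$ requires no knowledge of $C$. By (3), all late iterates then satisfy a bound of the form previously known only for $x^\infty$.

The order $\alpha^t$ cannot be lowered. In the instance of Theorem IV.5, part (i) shows that a tolerance $\varepsilon^{t+1}<\alpha^t/12$ still excludes the bundle $(3,3)$. Parts (ii) and (iii) then remain true for $t\ge1$.

### B. An Explicit Iteration Count

The time in Theorem V.1 depends on $\eta$, which can be arbitrarily small. A random cost perturbation is suggested in [2] to enforce uniqueness. We make it quantitative, by an argument in the spirit of the isolation lemma [12].

Let $n$ be the total number of variables. Let $D>0$ bound the range of each variable, let $\bar a>0$ bound the absolute entries of the $A_i$, and assume $\kappa>0$. In (4) only, each agent adds to each entry of $c_i$ an independent number, uniform on $[-\omega,\omega]$, where $\omega=\kappa/(nD)$.

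**Theorem V.2** (Finite-time guarantee). *Let (2) be feasible with slack $\zeta>0$. Choose*

$$
M=\frac{2(N+1)\kappa}{\zeta},\qquad \alpha^t=\frac RG(t+1)^{-3/4},\qquad \varepsilon^t=\varepsilon=\frac\delta N .
$$

*For $\pi\in(0,1)$ put*

$$
g=\min\Big\{\frac{M\varepsilon}4,\ \frac{\kappa\pi^2\varepsilon^2}{16\,\bar a^2n^3D^2}\Big\}.
$$

*With probability at least $1-\pi$, every iterate (11) with $t\ge(6RG/g)^4$ is feasible for (1) and satisfies*

$$
J^t\le J^{\rm LP}+(S+1)\kappa\le J^{\rm MILP}+(S+1)\kappa+N\kappa(S\ell+\delta)/\zeta .
$$

The count involves no condition number of the LP. Its exponents are large, and we have not tried to optimize them.

## VI. Random Instances

We return to the original rule (6). Consider knapsack problems in which all $u_i$ and $[a_i]_s$ are independent and uniform on $[0,1]$. Fix $\delta\ge0$, let $\sigma=\delta\mathbf 1$ and $\bar b=\beta N\mathbf 1$, and choose $M$ and $y^0$ as in Theorem IV.2(ii).

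**Corollary VI.1** (Efficiency). *Let $0<\beta<1/(S+2)!$. On any sequence of connected graphs, almost surely as $N\to\infty$,*

$$
\frac{\sum_ic_i^\top x_i^\infty}{J^{\rm MILP}}\to1,\qquad \frac{\operatorname{mean}J^t}{J^{\rm MILP}}\to\frac1{S+1}.
$$

With one resource and $\beta<1/6$, half of the optimum is lost.

This does not contradict the theorems of [1], [2]. Their finite-time bounds contain the term $J^t-f(y^t)$, and Theorem IV.2 shows that this term has mean $(\mu^\star)^\top\bar b$. It is remarked in [2], after Theorem IV.8, that the a-priori bound keeps its form under the finite-time restriction. That remark is correct for $x^\infty$. It cannot be extended to the iterates, because here the bound is $O(1)$ while the mean loss is of order $N$.

## VII. Conclusions

We showed that the iterates of distributed primal decomposition can stay far from optimal while the allocations converge. For knapsack problems their average loss is exactly the shadow value of the resources. A tolerance of the order of the step-size removes the loss. With a random perturbation, it also gives an explicit polynomial time to a feasible point with an a-priori bound. An exact formula for the loss with several resources and general local sets remains open.

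## Appendix

### A. Proof of Lemma III.1

Apply (9) and (10) with $w$ the point of $Y^\star$ nearest to $y^t$. This gives

$$
d_{t+1}^2\le d_t^2-2\eta\alpha^td_t+G^2(\alpha^t)^2.
$$

If $d_t\ge G^2\alpha^t/\eta$, then $d_{t+1}^2\le d_t^2-\eta\alpha^td_t$, so $d_{t+1}\le d_t-\eta\alpha^t/2$. Otherwise $d_{t+1}\le d_t+G\alpha^t\le C\alpha^t/2$. The second case occurs infinitely often, because $\sum_t\alpha^t=\infty$.

For large $t$ we have $\alpha^{t+1}\ge\max\{1/2,\,1-\eta/(2C)\}\alpha^t$. The second case then gives $d_{t+1}\le C\alpha^{t+1}$. So does the first, provided that $d_t\le C\alpha^t$. The bound follows by induction.

For each $w\in Y^\star$, the quantity $\|y^t-w\|_\dagger^2+G^2\sum_{k\ge t}(\alpha^k)^2$ is nonincreasing. Hence $y^t$ has a limit point, which lies in $Y^\star$. Taking $w$ equal to this point proves convergence. ∎

### B. Proof of Proposition III.2

Since $p_i$ is polyhedral, $P_i(y)\subseteq P_i(y_i^\infty)$ for $y$ near $y_i^\infty$. This proves the first claim.

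Fix $W$. Apply (9) and (10) over the window, with $w$ the point of $Y^\star$ nearest to $y^t$. We obtain

$$
\|y^{t+W}-y^t\|_\dagger\le2d_t+G\Big(\sum_{k=t}^{t+W-1}(\alpha^k)^2\Big)^{1/2}.
$$

As $t\to\infty$, the ratios $\alpha^k/\alpha^t$ tend to $1$ within the window. Thus $y^{t+W}-y^t=W\alpha^t(\mathcal L\langle\mu\rangle_{t,W}+o(1))$, and Lemma III.1 yields

$$
\limsup_t\|\mathcal L\langle\mu\rangle_{t,W}\|_\dagger\le 2C/W+G/\sqrt W.
$$

For large $t$, the average $\langle\mu\rangle_{t,W}$ lies in the compact convex set $\prod_iP_i(y_i^\infty)$. On this set, $\mathcal L$ vanishes exactly at the vectors $(\nu,\dots,\nu)$ with $\nu\in\bigcap_iP_i(y_i^\infty)=\Lambda^\star$. The second claim follows by compactness. ∎

### C. Proof of Lemma III.3

Enlarge $Z$ by the nondifferentiability points of all the $p_i$. It remains a null set. Let $t$ be the first time at which some $y_i^t$ lies in $Z$.

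Every earlier multiplier is the negative of one of finitely many gradients. So $y^t-y^0$ belongs to a finite set that depends on $t$ but not on $y^0$. The exceptional initial points therefore lie in countably many translates of the sets $\{y\in\mathcal H:y_i\in Z\}$. These sets are null, since $y\mapsto y_i$ maps $\mathcal H$ affinely onto $\mathbb R^S$. ∎

### D. Proof of Theorem IV.2

Under Assumption IV.1, $\rho_i(y)=\rho(y):=\max\{0,-\min_s[y]_s\}$. Let $Z$ be the set of $y$ such that $[y]_s+\rho(y)=[a_i]_s>0$ for some $i$ and $s$. It lies in finitely many hyperplanes, so by Lemma III.3 we may assume that it is never visited.

Fix $i$ and $t$, and drop both indices. Let $(z,v)$ solve (4). Since $Az\succeq0$, we have $v\ge\rho(y)$. If the recovered point $x$ uses resource $s$, then

$$
[Az]_s\le[a]_s<[y]_s+\rho(y)\le[y]_s+v.
$$

Complementary slackness gives $[\mu]_s=0$. Thus $\mu^\top Ax=0$: an agent consumes only resources that it currently prices at zero. By the definition of $q_i$ and by (7),

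$$
c_i^\top x_i^t\ \ge\ q_i(\mu_i^t)=p_i(y_i^t)+(\mu_i^t)^\top y_i^t. \tag{12}
$$

For large $t$ we have $\mu_i^t\in P_i(y_i^\infty)$, so that also

$$
q_i(\mu_i^t)=p_i(y_i^\infty)+(\mu_i^t)^\top y_i^\infty. \tag{13}
$$

Sum over $i$, average over windows, and apply Proposition III.2. Since $f(y^\infty)=J^{\rm LP}$ and $\sum_iy_i^\infty=\bar b$, part (i) follows.

For (ii) we show that (12) is an equality. Here $q(\mu)=\min\{0,\mu^\top a-u\}$. Let

$$
\tau=\min_{s:[a]_s>0}\frac{[y]_s+\rho(y)}{[a]_s},
$$

which is different from $1$.

- If $\tau>1$, then $x=1$ and $\mu^\top a=0$. Hence $q(\mu)=-u$.
- If $\tau<1$, then $x=0$. In (4), raising $v$ above $\rho(y)$ costs $M$ per unit and gains at most $\max_{s:[a]_s>0}u/[a]_s<M$. So $v=\rho(y)$ and $z=\tau<1$. Since $z$ minimizes $(\mu^\top a-u)z$ on $[0,1]$, we get $\mu^\top a\ge u$. Hence $q(\mu)=0$.

Now (13) and Proposition III.2 give

$$
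\operatorname{mean}c_ix_i^t=p_i(y_i^\infty)+(\mu^\star)^\top y_i^\infty=q_i(\mu^\star).
$$

Both formulas follow. ∎

### E. Proof of Theorem IV.3

Feasibility of (2) gives $\bar b\succeq0$, so the LP with right-hand side $(1+\theta)\bar b$ has a solution $z$. Define $w\in\mathcal H$ by

$$
w_i=\frac{A_iz_i}{1+\theta}+\frac1N\Big(\bar b-\sum_j\frac{A_jz_j}{1+\theta}\Big).
$$

Then $(1+\theta)w_i\succeq A_iz_i$, so $f((1+\theta)w)\le J((1+\theta)\bar b)$. Centering the vectors $A_iz_i$ does not increase the sum of their squared norms, so $\|y^0-w\|_\dagger\le R$.

Apply (10) at $(1+\theta)w$ and use $f(y^t)\ge J^{\rm LP}$. This gives

$$
\theta(\mu^t)^\top y^t\ge J(\bar b)-J((1+\theta)\bar b)+(1+\theta)(\mu^t)^\top(y^t-w).
$$

Inequality (12) holds for any step-sizes, and it gives $J^t\ge J^{\rm LP}+(\mu^t)^\top y^t$. Finally, summing (9) gives

$$
2\sum_{t<T}\alpha^t(\mu^t)^\top(y^t-w)\ge-R^2-G^2\sum_{t<T}(\alpha^t)^2.
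$$

Combining the three inequalities proves the claim. ∎

### F. Proof of Theorem IV.4

Since $\mu^\star>0$, the coupling constraint is tight, and $Y^\star$ is the single point with $y_i^\infty=A_iz_i^\star$. If two agents had $\mu_i^-=\mu_i^+$, both functions $p_i$ would be locally affine with slope $-\mu^\star$. A small transfer between them would then give a second point of $Y^\star$.

Let $\mu_i^-<\mu_i^+$. By Lemma III.3, $y_i^t\ne y_i^\infty$ for all $t$. Let $\chi^t$ be the indicator of $y_i^t<y_i^\infty$. For large $t$,

$$
\mu_i^t=\mu_i^-+\chi^t(\mu_i^+-\mu_i^-).
$$

Proposition III.2 gives $\operatorname{mean}\chi^t=(\mu^\star-\mu_i^-)/(\mu_i^+-\mu_i^-)$.

The function $r_i(y)=\min\{c_i^\top x:x\in X_i,\ A_ix\le\max\{y,L_i\}\}$ is nonincreasing, and it is right-continuous by compactness of $X_i$. Hence $r_i(y_i^t)=r_i(y_i^\infty)+\chi^t\Delta_i+o(1)$. Taking means completes the proof. ∎

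### G. Proof of Theorem IV.5

At prices $(3.4,3.4)$, the unique best response is $(3,3)$ for agents in $I$ and $0$ for the others. These responses use exactly $\bar b$. This proves the claims about (2), verifies Assumption II.2, and identifies $y^\infty$.

*Agents outside $I$.* By (9) and (10),

$$
\|y^t-y^\infty\|_\dagger^2\le\|y^0-y^\infty\|_\dagger^2+G^2\sum_k(\alpha^k)^2,
$$

and the right-hand side is bounded independently of $K$. Since $M>20/3$, an agent $j\notin I$ has $v=\rho(y_j^t)$ in (4). Hence $\|z\|_\infty\le2\|y_j^t\|_\infty<K$ if $K$ is large. The point $z$ minimizes $(\mu_j^t-\frac{10}3\mathbf 1)^\top z$ over $[0,K]^2$, so $\mu_j^t\succeq\frac{10}3\mathbf 1$.

*Agents in $I$.* Put $e=y_i^t-3\cdot\mathbf 1$ and $e^+=y_i^{t+1}-3\cdot\mathbf 1$. We show that $\min_se_s<0$ implies $\min_se_s^+\le-\alpha^t/12$. The hypothesis holds at $t=0$ because $|I|\le N-1$.

If a component of $y_i^t$ is nonpositive, the implication follows from the bound on the step-size. So let both components be positive. Without the penalty, the dual of the local LP is the minimization of $\mu^\top y_i^t+h$ over $(\mu,h)\succeq0$, subject to

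$$
4[\mu]_1+h\ge12,\qquad 4[\mu]_2+h\ge12,\qquad 3[\mu]_1+3[\mu]_2+h\ge21.
$$

Its vertices are $(\mu,\,21-3\|\mu\|_1)$ with

$$
\mu\in V=\{(4,3),(3,4),(3,0),(0,3),(0,0)\}.
$$

All of them have $\|\mu\|_1<M$. Hence $p_i(y_i^t)=-21-\min_{\mu\in V}\mu^\top e$, and by Lemma III.3, $\mu_i^t$ is the minimizer in $V$. Since $I$ is independent,

$$
e^+\preceq e+\alpha^t|\mathcal N_i|\big(\mu_i^t-\tfrac{10}3\mathbf 1\big).
$$

- If $\mu_i^t\preceq3\cdot\mathbf 1$, both components of $e$ decrease by at least $\alpha^t/3$.
- If $\mu_i^t=(4,3)$, comparison with $(3,0)$ gives $e_1+3e_2\le0$. Then $e_1^++3e_2^+\le\alpha^t|\mathcal N_i|(13-\frac{40}3)\le-\alpha^t/3$, so $\min_se_s^+\le-\alpha^t/12$.
- The case $\mu_i^t=(3,4)$ is symmetric.

The least component of $y_i^t+\rho(y_i^t)\mathbf 1$ is thus always below $3$, which proves (i).

Every choice other than $(3,3)$ yields at most $10/3$ per unit of resource. A feasible iterate therefore has $J^t\ge-20|I|-20\delta/3$. For $K\ge\delta$ we have $J^{\rm MILP}\le-21|I|-20\delta/3$, which proves (ii).

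Finally, $y_i^t\to(3,3)$ for $i\in I$, so these agents eventually select nothing. The other allocations tend to $0$. This proves (iii). ∎

### H. Proof of Theorem V.1

We first prove a claim that is also used for Theorem V.2.

*Claim.* Let $z^\star$ be a vertex of the feasible set of (2). Suppose that $\varepsilon^t\le\delta/N$ and $A_iz_i^\star\preceq y_i^t+\varepsilon^t\mathbf 1$ for all $i$. Then the point given by (11) is feasible, and $J^t\le\sum_ic_i^\top z_i^\star+S\kappa$.

If $z_i^\star\in X_i$, then $\rho_i(y_i^t)\le\varepsilon^t$ and $z_i^\star$ is admissible in (11). Hence $c_i^\top x_i^t\le c_i^\top z_i^\star$.

By Lemma II.1 there are at most $S$ other agents. For them, $y_i^t\succeq L_i-\varepsilon^t\mathbf 1$, so $\rho_i(y_i^t)\le\ell+\varepsilon^t$. They also satisfy $c_i^\top x_i^t\le c_i^\top z_i^\star+\kappa$. Summing over all agents gives the cost bound, together with

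$$
\sum_iA_ix_i^t\preceq\bar b+(S\ell+N\varepsilon^t)\mathbf 1\preceq b.
$$

This proves the claim.

The unique solution $z^\star$ of (2) is a vertex. By Lemma III.1, for large $t$ there is $w\in Y^\star$ with $\|y^t-w\|_\infty\le\sqrt N\,d_t\le\varepsilon^t$. Since $A_iz_i^\star\preceq w_i$, the claim applies. ∎

### I. Proof of Theorem V.2

Let $\xi\in[-\omega,\omega]^n$ be the perturbation, and let $f$ refer to the perturbed costs. The total range of the perturbed cost is at most $N\kappa+n\omega D=(N+1)\kappa$. So the optimal multipliers of the perturbed LP satisfy $\|\mu^\star\|_1\le M/2$.

Let $z^\star$ be an optimal vertex of that LP, and put $\gamma_t=f(y^t)-\min_{\mathcal H}f$.

*Step 1: $\gamma_t\le6RGt^{-1/4}$ for $t\ge1$.* The allocation $w_i=A_iz_i^\star+\frac1N(\bar b-\sum_jA_jz_j^\star)$ is optimal, and $\|y^0-w\|_\dagger\le R$. Since $G^2\sum_k(\alpha^k)^2\le3R^2$, inequalities (9) and (10) give $\sum_k\alpha^k\gamma_k\le2R^2$.

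Let $j$ minimize $\gamma_k$ over $\lceil t/2\rceil\le k\le t$. There are at least $(t+1)/2$ such indices, so $\gamma_j\le4RGt^{-1/4}$. Now use (9) and (10) with $w=y^j$, from time $j$ to time $t$. This gives

$$
\|y^t-y^j\|_\dagger^2\le G^2\sum_{k\ge j}(\alpha^k)^2\le2\sqrt2\,R^2t^{-1/2}.
$$

The Lipschitz bound on $f$ completes the step. In particular, $\gamma_t\le g$ for $t\ge(6RG/g)^4$.

*Step 2: near-optimal points are close to each other.* On $\prod_i\operatorname{conv}(X_i)$ define

$$
F_\xi(z)=(c+\xi)^\top z+M\max\Big\{0,\ \max_s\Big[\sum_iA_iz_i-\bar b\Big]_s\Big\}.
$$

Let $\Phi(\xi)=\min F_\xi$, which is concave on $\mathbb R^n$. Let $B_k$ be the width, in coordinate $k$, of the set $\{z:F_\xi(z)\le\Phi(\xi)+g\}$.

Take $z,z'$ in this set and $h>0$, and let $e_k$ be the $k$-th unit vector. Then

$$
\Phi(\xi+he_k)\le\Phi(\xi)+g+hz_k,\qquad \Phi(\xi-he_k)\le\Phi(\xi)+g-hz_k'.
$$

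Adding these gives

$$
hB_k\le2g+\big(2\Phi(\xi)-\Phi(\xi+he_k)-\Phi(\xi-he_k)\big).
$$

The slope of $\Phi$ in $\xi_k$ decreases by at most $D$ in total. So the last bracket is nonnegative, and its integral over $\xi_k\in\mathbb R$ is at most $h^2D$. Therefore $\mathbb EB_k\le2g/h+hD/(2\omega)$.

With $h=2\sqrt{g\omega/D}$ this is $2\sqrt{gD/\omega}$. By Markov's inequality and the choice of $g$, with probability at least $1-\pi$,

$$
\sum_kB_k\le\frac{2n}{\pi}\sqrt{gD/\omega}\le\frac{\varepsilon}{2\bar a}.
$$

*Step 3: conclusion.* Work on this event, take $t$ with $\gamma_t\le g$, and let $(z_i^t,v_i^t)$ solve the perturbed problem (4).

The penalty is exact, so $\Phi(\xi)=\min_{\mathcal H}f=F_\xi(z^\star)$. Also $F_\xi(z^t)\le f(y^t)\le\Phi(\xi)+g$. Step 2 gives $\|z^t-z^\star\|_1\le\varepsilon/(2\bar a)$, and (8) gives $v_i^t\le2g/M\le\varepsilon/2$. Hence

$$
A_iz_i^\star\preceq A_iz_i^t+\tfrac\varepsilon2\mathbf 1\preceq y_i^t+\varepsilon\mathbf 1.
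$$

The claim in Appendix H yields feasibility and $J^t\le c^\top z^\star+S\kappa$. Optimality of $z^\star$ for the perturbed costs gives $c^\top z^\star\le J^{\rm LP}+n\omega D=J^{\rm LP}+\kappa$. The last inequality of the theorem is (3). ∎

### J. Proof of Corollary VI.1

The data have a density and $\beta>0$. So (2) is almost surely nondegenerate, with a unique solution and a unique multiplier $\mu_N^\star$. This multiplier minimizes

$$
\varphi_N(\mu)=\beta\mathbf 1^\top\mu+\frac1N\sum_i(u_i-\mu^\top a_i)_+
$$

over $\mu\succeq0$, and the minimum equals $-J^{\rm LP}/N$.

By the law of large numbers and convexity, $\varphi_N$ converges almost surely, and locally uniformly, to its expectation $\varphi$. For $\mu\succeq\mathbf 1$ and $u\le1$, the simplex $\{a\succeq0:\mu^\top a\le u\}$ lies in the unit cube. Integration then gives

$$
\varphi(\mu)=\beta\mathbf 1^\top\mu+\frac1{(S+2)!\,\prod_s[\mu]_s}.
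$$

This expression is strictly convex. It is stationary at $m\mathbf 1$, where $m=(\beta(S+2)!)^{-1/(S+1)}>1$. Hence $m\mathbf 1$ is the unique minimizer of $\varphi$, and $\mu_N^\star\to m\mathbf 1$. It follows that

$$
-J^{\rm LP}/N\to(S+1)\beta m,\qquad (\mu_N^\star)^\top\bar b/N\to S\beta m.
$$

Both $J^{\rm MILP}$ and the cost of $x^\infty$ lie between $J^{\rm LP}-\delta\|\mu_N^\star\|_1$ and $J^{\rm LP}+S$. By Theorem IV.2(ii), $-\operatorname{mean}J^t/N\to\beta m$. ∎
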